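# Sharp Scenario Bounds for Facet Preservation in Stochastic Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study when a valid inequality for one scenario of a two-stage stochastic mixed-integer program defines a facet of the convex hull of the extensive form. We show that the conditions proposed by Karagoz, Mildebrath and Schaefer are not sufficient, and we replace them by an exact criterion that does not need full dimensionality. Our main result states that, for three classes of programs, the inequality is a facet if and only if it is a facet of every projection that keeps the first stage, its own scenario and at most $\kappa$ other scenarios. For continuous recourse with $n_1$ first-stage variables, $l_1$ of them integer, the least such number is $\kappa=\max\{1,(n_1-l_1+1)2^{l_1}-n_1-1\}$. The same formula is exact for a binary first stage with mixed-integer recourse. For an integer first stage with mixed-integer recourse and integer second-stage matrices, we bound $\kappa$ in terms of the dimensions and the minors of the recourse matrices. No bound exists with one continuous first-stage variable and recourse that includes two binary variables. We also find the exact value of $\kappa$ for multi-stage programs in which each node is linked to its parent only through $n\ge2$ binary state variables.

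**Keywords** stochastic programming · mixed-integer recourse · facet-defining inequalities · Helly-type theorems

## 1 Introduction

A two-stage stochastic mixed-integer program (SMIP) with finitely many scenarios can be written as one mixed-integer program, its *extensive form*. This program has a common first-stage vector and one block of recourse variables per scenario. The first stage together with one block is a deterministic problem, whose facets are often known. Those facets are valid for the extensive form, but the other scenarios may make them weak. This paper asks how many scenarios must be examined together to find out.

Deterministic inequalities are a standard source of cuts for SMIPs. Guan et al. [10] combine them along a scenario tree, and Dey et al. [7] measure the strength of sparse cuts, including cuts on one scenario. Mildebrath et al. [15] study which single-scenario facets remain facets of a stochastic single-node flow polytope.

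The closest work is by Karagoz et al. [12], who consider general two-stage SMIPs with a full-dimensional hull. Their Theorem 1 asserts that a single-scenario inequality is a facet exactly when two conditions hold. The inequality must be a facet of the projection onto the first stage and its own scenario, and its face must have a full-dimensional projection onto all the other scenarios. Both conditions are necessary, but Example 1 below shows that together they are not sufficient. The second condition also involves all the other scenarios at once. The multi-stage case is left open in [12].

Our bounds are related to Helly-type theorems. Doignon [8], Bell [3] and Scarf [16] show that the Helly number of $\mathbb Z^l$ is $2^l$. Hoffman [11] and Averkov and Weismantel [1] obtain $(c+1)2^l$ for $\mathbb R^c\times\mathbb Z^l$. Those results concern certificates of infeasibility. Here the same number bounds the dimension of a space of functions. For finite lattice sets, Blekherman et al. [4] study such spaces as lineality spaces of cones of convex and midpoint convex functions. We use the midpoint and parity argument familiar from [3, 8, 16] and from Lubin et al. [14]. For integer recourse we also use convexity along residue classes, an idea developed by Cslovjecsek et al. [6], Eisenbrand and Rothvoss [9] and Ligthart [13].

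This paper makes four contributions.

1. We correct the criterion of [12] and give a formula for the codimension of a single-scenario face, without assuming full dimensionality (Proposition 1).
2. We reduce facet preservation to groups of boundedly many scenarios when the recourse is continuous, when the first stage is binary, or when the first stage and the second-stage matrices are integer (Theorem 1).
3. We show that the first two bounds are exact and that the third has the right exponent. With a continuous first stage and mixed-integer recourse there is no bound in general (Theorem 2).
4. We show that complete continuous recourse preserves all single-scenario facets (Corollary 2), and we find the exact bound for multi-stage SMIPs with $n\ge2$ binary state variables per node (Theorem 3).

## 2 Necessary and Sufficient Conditions for Facet Preservation

We write $\operatorname{conv}$, $\operatorname{aff}$ and $\operatorname{proj}$ for convex hull, affine hull and coordinate projection, and $\mathbf 1$ for a vector of ones. The dimension of a set is that of its affine hull, and facets are nonempty. The proofs of Theorems 2 and 3 are in the Appendix.

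Let $\Omega$ be a finite set of scenarios, and let $n_1,n_2\ge1$. Following [12], we take rational data and define

$$X=\{x\in\mathbb R_+^{n_1-l_1}\times\mathbb Z_+^{l_1}\mid Ax\ge b\},$$

$$Y(x,k)=\{y\in\mathbb R_+^{n_2-l_2}\times\mathbb Z_+^{l_2}\mid T^kx+W^ky\ge h^k\},\qquad k\in\Omega,$$

where $T^k$ and $W^k$ have $m_2$ rows. The feasible set of the extensive form is

$$S=\{(x,(y^k)_{k\in\Omega})\mid x\in X,\ y^k\in Y(x,k)\ \ \forall k\in\Omega\},\tag{1}$$

and $P=\operatorname{conv}(S)$. The objective plays no role. The single-scenario hull is $P^k=\operatorname{conv}\{(x,y)\mid x\in X,\ y\in Y(x,k)\}$. The recourse is *relatively complete* if $Y(x,k)\ne\varnothing$ for all $k$ and all $x\in X$. It is *complete* if this holds for all $x\in\mathbb R^{n_1}$.

Fix a scenario $\omega$ and an inequality

$$f(x,y^\omega):=\alpha x+\beta y^\omega-\tau\ge0\tag{F}$$

that is valid for $P$. Every valid inequality for $P^\omega$ qualifies. Let $H$ denote the set $\{f=0\}$ in any space that contains the variables $(x,y^\omega)$, and put

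$$Z=S\cap H,\qquad D=\operatorname{proj}_x(Z).$$

**Definition 1** For $J\subseteq\Omega\setminus\{\omega\}$, let $P_J$ be the projection of $P$ onto $(x,y^\omega,(y^k)_{k\in J})$.

Under relatively complete recourse, $P_J$ is the hull of the extensive form with scenario set $\{\omega\}\cup J$. In particular, $P_\varnothing=P^\omega$ in that case.

If $Z=\varnothing$ or $Z=S$, then (F) is a facet of no $P_J$, and there is nothing to decide. We therefore assume $\varnothing\ne Z\ne S$.

For full-dimensional $P$, Theorem 1 of [12] states that (F) is facet-defining for $P$ if and only if

- (K1) (F) is facet-defining for $P_\varnothing$, and
- (K2) the projection of $P\cap H$ onto $(y^k)_{k\ne\omega}$ is full-dimensional.

**Example 1** Let $\Omega=\{1,2\}$ and $\omega=1$. Let all variables be continuous, with

$$x\in[0,1]^2,\qquad 0\le y^1\le1,\qquad x_2\le y^2\le x_1+x_2 .$$

The recourse is relatively complete, and $\dim P=4$. The inequality $x_1\ge0$ is a facet of $P_\varnothing=[0,1]^3$. Its face in $P$ is $\{(0,t,s,t)\mid s,t\in[0,1]\}$, whose projection onto $y^2$ is $[0,1]$. Thus (K1) and (K2) hold. However, the face has dimension $2$, so it is not a facet.

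The proof in [12] uses the projection formulas of Balas and Oosten [2], and infers from (K2) that no equation of the face involves the other scenarios. In fact, (K2) excludes only equations that involve those scenarios and nothing else. It misses $y^2=x_2$ in Example 1. The next definition accounts for all equations.

**Definition 2** Let $Q\in\{S,Z\}$ and $k\ne\omega$.

1. A vector $\lambda\in\mathbb R^{n_2}$ is *rigid* for $k$ on $Q$ if, for each $x\in\operatorname{proj}_x(Q)$, the form $\lambda y$ takes a single value $\varphi_{k,\lambda}(x)$ on $Y(x,k)$. The function $\varphi_{k,\lambda}$ is a *response* of scenario $k$.
2. $\Lambda(Q)$ is the linear space of tuples $(\lambda^k)_{k\neq\omega}$ of vectors rigid on $Q$ such that $\sum_k\varphi_{k,\lambda^k}(x)$ agrees on $Q$ with an affine function of $(x,y^\omega)$.

Let $E(Q)$ be the space of affine functions that vanish on $Q$. The *support* of an affine function

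$$e=a(x,y^\omega)+\sum_{k\ne\omega}\lambda^ky^k\tag{2}$$

is $\{k\ne\omega\mid\lambda^k\ne0\}$. We call $e$ an *extra equation* if $e\in E(Z)$ and $e\notin E(S)+\mathbb Rf$.

**Lemma 1** *(F) is facet-defining for $P_J$ if and only if no extra equation has its support contained in $J$.*

*Proof* Let $E_J(Q)$ consist of the members of $E(Q)$ with support in $J$. Since (F) is valid, $P_J$ and $P_J\cap H$ are the convex hulls of the projections of $S$ and $Z$. Hence

$$\dim P_J-\dim(P_J\cap H)=\dim E_J(Z)-\dim E_J(S).\tag{3}$$

We have $f\in E_J(Z)\setminus E_J(S)$, so this difference is one exactly when $E_J(Z)=E_J(S)+\mathbb Rf$. The last space consists of the members of $E(S)+\mathbb Rf$ with support in $J$. □

**Proposition 1** *We have $\Lambda(S)\subseteq\Lambda(Z)$ and*

$$\dim P-\dim(P\cap H)=\big[\dim P_\varnothing-\dim(P_\varnothing\cap H)\big]+\big[\dim\Lambda(Z)-\dim\Lambda(S)\big].$$

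*Hence (F) is facet-defining for $P$ if and only if (K1) holds and $\Lambda(Z)=\Lambda(S)$. If $P$ is full-dimensional, then $\Lambda(S)=\{0\}$.*

*Proof* In a point of $Q\in\{S,Z\}$, a block $y^k$ with $k\ne\omega$ can be replaced by any element of $Y(x,k)$ without leaving $Q$. So (2) vanishes on $Q$ if and only if each $\lambda^k$ is rigid on $Q$ and $a+\sum_k\varphi_{k,\lambda^k}=0$ on $Q$. Therefore $e\mapsto(\lambda^k)_k$ maps $E(Q)$ onto $\Lambda(Q)$, with kernel $E_\varnothing(Q)$.

The inclusion now follows from $E(S)\subseteq E(Z)$, and the formula follows from (3). The first bracket is at least one because $Z\ne S$. Finally, $E(S)=\{0\}$ when $P$ is full-dimensional. □

For full-dimensional $P$, condition (K2) forbids nontrivial sums of responses that are constant. The correct condition forbids those that are affine in $(x,y^\omega)$.

We next bound the number of scenarios needed in such a sum. Let $V$ be the space of functions on $D$ spanned by the affine functions and by the responses of all vectors rigid on $Z$, over all $k\neq\omega$. Its dimension modulo the affine functions is

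$$\rho=\dim V-\dim D-1 .$$

**Lemma 2** *If an extra equation exists, then one has support of size at most $\rho+1$. If, in addition, none has support of size at most $\rho$, then some extra equation does not involve $y^\omega$.*

*Proof* Take an extra equation (2) whose support $J$ has minimum size, and write $\varphi_k=\varphi_{k,\lambda^k}$. If the functions $\varphi_k$, $k\in J$, are linearly independent modulo affine functions, then $|J|\le\rho$.

Otherwise, take any relation $\sum_{k\in J}\theta_k\varphi_k=a'$ on $D$, with $a'$ affine and $\theta\ne0$. Scale it so that some $\theta_j=1$. Then

$$e'=\sum_{k\in J}\theta_k\lambda^ky^k-a'(x)$$

lies in $E(Z)$. The equation $e-e'$ has smaller support than $e$, so it is not extra. Hence $e'$ is extra, and it does not involve $y^\omega$. By minimality, every $\theta_k$ is nonzero. The relation was arbitrary, so any $|J|-1$ of the $\varphi_k$ are independent modulo affine functions. Thus $|J|\le\rho+1$. □

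For a nonempty set $B\subseteq\{0,1\}^n$, the functions on $B$ have dimension $\nu(B)=|B|-\dim B-1$ modulo affine functions. Adding a point to $B$ never decreases $\nu(B)$. For $n\ge2$, the cube with one vertex removed is full-dimensional. Therefore

$$\nu(B)\le2^n-n-1,\quad\text{and for } n\ge2 \text{ equality holds only if } B=\{0,1\}^n.\tag{4}$$

When $D$ is large or infinite, counting points does not help. Lemmas 3 and 4 give bounds that do not depend on the size of $D$.

**Lemma 3** *Let $q$ be a positive even integer. Let $B\subseteq\mathbb Z^l$ contain the midpoint of any two of its points that are congruent modulo $q$. Consider the space of functions $\varphi:B\to\mathbb R$ such that*

$$\varphi(v)+\varphi(v')=2\varphi\big(\tfrac{v+v'}2\big)\qquad\text{for all } v,v'\in B \text{ with } v\equiv v'\pmod q.\tag{5}$$

*Its dimension is at most the number of residue classes modulo $q$ that meet $B$.*

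*Proof* Let $R\subseteq B$ contain one point from each such class. It suffices to show that a solution of (5) that vanishes on $R$ vanishes at any given point. Intersecting $B$ with a box that contains $R$ and this point, we may assume that $B$ is finite.

Now (5) and $\varphi|_R=0$ form a finite homogeneous linear system with integer coefficients. If it has a nonzero solution, it has an integer solution whose values have greatest common divisor one. For $v\in B$, let $r\in R$ be congruent to $v$. Then $\varphi(v)=2\varphi((v+r)/2)$ is even. So all values are even, a contradiction. □

Define

$$g(c,l)=(c+1)2^l-c-l-1 .$$

We have $g(c+1,l)-g(c,l)=2^l-1$ and $g(c,l+1)-g(c,l)=(c+1)2^l-1$. So $g$ is nondecreasing in both arguments, and it vanishes exactly when $l=0$ or $(c,l)=(0,1)$. If $g(c,l)\ge1$, lowering either argument strictly lowers $g$.

For $G\subseteq\mathbb R^c\times\mathbb Z^l$ and $v\in\mathbb Z^l$, we write $G_v=\{w\mid(w,v)\in G\}$ for the slice at $v$.

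**Lemma 4** *Let $G$ be nonempty with $G=\operatorname{conv}(G)\cap(\mathbb R^c\times\mathbb Z^l)$. Let $C(G)$ be the space of functions $\varphi:G\to\mathbb R$ such that $\varphi(\sum_i\theta_ix^i)=\sum_i\theta_i\varphi(x^i)$ whenever a convex combination of points of $G$ lies in $G$. Then*

$$\dim C(G)-\dim G-1\le g(c,l).$$

*If equality holds and $g(c,l)\ge1$, then every residue class of $\mathbb Z^l$ modulo $2$ contains a vector $v$ with $\dim G_v=c$.*

*Proof* We first show that

$$\dim C(G)\le(c+1)2^l.\tag{6}$$

Let $B=\{v\mid G_v\ne\varnothing\}$. For $v\in B$, let $C_v$ be the subspace of functions in $C(G)$ that are constant on the slice at $v$. Members of $C(G)$ are affine on this convex slice. So $C_v$ has codimension at most $\dim G_v\le c$.

Suppose that $v,v'\in B$ and $v\equiv v'\pmod2$. Then $m=(v+v')/2\in B$. Fix a point $x'\in G$ with integer part $v'$. For every $x\in G$ with integer part $v$, we have $\varphi(x)=2\varphi((x+x')/2)-\varphi(x')$. Hence $C_m\subseteq C_v$, and by symmetry $C_m\subseteq C_{v'}$.

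It follows that distinct inclusion-minimal members of the family $\{C_v\}$ cannot have congruent indices. There are thus at most $2^l$ minimal members. Every $C_v$ contains one of them, because the codimensions are bounded. Therefore $C_*=\bigcap_{v\in B}C_v$ has codimension at most $c2^l$. The members of $C_*$ are functions of $v\in B$ alone, and they satisfy (5) with $q=2$. Lemma 3 gives $\dim C_*\le2^l$, which proves (6).

Suppose that (6) is an equality. Then $\dim C_*=2^l$, so $B$ meets every class modulo $2$. If $c\ge1$, there must also be $2^l$ minimal members, each of codimension $c$. Both for $c=0$ and for $c\ge1$, every class thus contains a vector $v$ with $\dim G_v=c$.

Finally, let $l'=\dim B$ and $c'=\dim G-l'$. The integer points of $\operatorname{aff}(B)$ form a translate of a lattice of rank $l'\le l$. The fibers of $\operatorname{aff}(G)$ over $\operatorname{aff}(B)$ are parallel affine spaces of dimension $c'\le c$. So an affine isomorphism carries $\operatorname{aff}(G)\cap(\mathbb R^c\times\mathbb Z^l)$ onto $\mathbb R^{c'}\times\mathbb Z^{l'}$. Applying (6) in that space gives

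$$\dim C(G)-\dim G-1\le g(c',l')\le g(c,l).$$

If equality holds throughout and $g(c,l)\ge1$, then $(c',l')=(c,l)$ and (6) is an equality. □

Lemma 5 is a mixed-integer midpoint form of the periodic convexity in [6, 9, 13]. As in [13], the proof decomposes a point of a dilated integral polyhedron. The rounding step is classical; see Bruns et al. [5].

**Lemma 5** *Let $T^k$ and $W^k$ be integer matrices, and let $\delta$ be a positive integer divisible by every nonzero minor of $W^k$. Let $x,x'\in\mathbb Z^{n_1}$ be congruent modulo $2n_2\delta$, and let $y\in Y(x,k)$ and $y'\in Y(x',k)$. Then there is $u\in\mathbb Z^{n_2}$ such that $y+u$ and $y'-u$ both lie in $Y((x+x')/2,k)$.*

*Proof* We omit the index $k$. Let $s=Tx+Wy-h$ and $s'=Tx'+Wy'-h$, and put $\zeta=(y'-y,\ s'-s)$. Then

$$[W,-I]\,\zeta=T(x-x')=2n_2d\qquad\text{for some } d\in\delta\mathbb Z^{m_2}.$$

Let $O$ be a closed orthant that contains $\zeta$. The polyhedron $\Pi=\{\eta\in O\mid[W,-I]\eta=d\}$ is pointed and has dimension at most $n_2$. Its vertices are integral by Cramer's rule. Since $\zeta/(2n_2)\in\Pi$, Carathéodory's theorem gives

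$$\zeta=\sum_{i=0}^{n_2}\theta_ip^i+r,\qquad\theta\ge0,\quad\sum_i\theta_i=2n_2,$$

where the $p^i$ are vertices of $\Pi$ and $r\in O$.

We have $\sum_i\lfloor\theta_i\rfloor>n_2-1$. So there are integers $0\le t_i\le\theta_i$ with sum $n_2$. Put $\eta=(u,\sigma)=\sum_it_ip^i$. This vector is integral, and $Wu-\sigma=T(x-x')/2$.

Both $\eta$ and $\zeta-\eta$ lie in $O$. Hence $(y+u,s+\sigma)$ and $(y'-u,s'-\sigma)$ lie coordinatewise between $(y,s)$ and $(y',s')$, and so they are nonnegative. At the first-stage point $(x+x')/2$, the slack vectors of $y+u$ and $y'-u$ are $s+\sigma$ and $s'-\sigma$. □

We can now state the main result. It assumes neither full dimensionality, nor boundedness, nor relatively complete recourse.

**Theorem 1** *Suppose that one of the following holds, and define $\kappa$ accordingly.*

1. *The recourse is continuous ($l_2=0$), and*
$$\kappa=\max\{1,\ (n_1-l_1+1)2^{l_1}-n_1-1\}.$$
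2. *The first stage is binary ($X\subseteq\{0,1\}^{n_1}$), and*
$$\kappa=\max\{1,\ 2^{n_1}-n_1-1\}.$$
3. *The first stage is integer ($l_1=n_1$), all $T^k$ and $W^k$ are integer matrices, the positive integer $\delta$ is divisible by every nonzero minor of every $W^k$, and*
$$\kappa=(2n_2\delta)^{n_1}.$$

*Then (F) is facet-defining for $P$ if and only if it is facet-defining for $P_J$ for every $J\subseteq\Omega\setminus\{\omega\}$ with $|J|\le\kappa$.*

*Proof* Necessity follows from Lemma 1. If sufficiency fails, then by Lemma 1 extra equations exist, and all of them have support of size greater than $\kappa$. Lemma 2 gives $\rho\ge\kappa$.

If $\rho=\kappa$, Lemma 2 also gives an extra equation $e$ that does not involve $y^\omega$. A point of $S$ with $x\in D$ can be moved into $Z$ by changing only $y^\omega$. Therefore, in that case,

$$e \text{ vanishes at every point of } S \text{ with } x\in D.\tag{7}$$

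We reach a contradiction in each of the three cases.

*Case 1.* Put $c=n_1-l_1$ and $l=l_1$, and write $x=(w,v)$. The recourse is continuous, so a convex combination of points of $Z$ lies in $Z$ whenever its $v$-part is integral. Hence $D$ satisfies the hypothesis of Lemma 4, and $V\subseteq C(D)$. Thus $\rho\le g(c,l)$.

Since $\rho\ge\kappa$, we get $\rho=\kappa=g(c,l)\ge1$, and equality holds in Lemma 4. In each class modulo $2$, fix a vector whose slice of $D$ has dimension $c$. Let $a(v)$ be the vector fixed in the class of $v$. We show that $e$ vanishes on all of $S$, which is impossible for an extra equation.

Let $S_v$ be the convex set of points of $S$ with integer part $v$. Call $v$ *good* if $S_v\ne\varnothing$ and $e=0$ on $S_v$. We use two facts.

(i) If $\dim D_v=c$, then $v$ is good. Indeed, the points of $S_v$ with $w$ in the interior of $D_v$ form a nonempty open subset of $S_v$; for $c=0$ this subset is all of $S_v$. The affine function $e$ vanishes there by (7), so it vanishes on $S_v$.

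(ii) If $S_v\ne\varnothing$ and $(v+a(v))/2$ is good, then $v$ is good. Indeed, $a(v)$ is good by (i). For $z\in S_v$ and $z'\in S_{a(v)}$, we get $e(z)=2e((z+z')/2)-e(z')=0$.

Take any $v^0$ with $S_{v^0}\ne\varnothing$, and define $v^{r+1}=(v^r+a(v^r))/2$. These vectors are integral, and each $S_{v^r}$ is nonempty. The sequence is bounded because $a(\cdot)$ takes finitely many values. So $v^i=v^j$ for some $i<j$. Unrolling the recursion gives

$$(1-2^{i-j})\,v^i=\sum_{r=i}^{j-1}2^{r-j}a(v^r).$$

Thus $v^i$ is a convex combination of the vectors $a(v^r)$. The slice $D_{v^i}$ contains the same combination of the slices $D_{a(v^r)}$, so it has dimension $c$. By (i), $v^i$ is good. Applying (ii) to $v^{i-1},\dots,v^0$ in turn shows that $v^0$ is good. Hence $e\in E(S)$.

*Case 2.* By (4), $\rho\le\nu(D)\le2^{n_1}-n_1-1$. Since $\rho\ge\kappa$, we get $n_1\ge2$, $\rho=\kappa$ and $D=\{0,1\}^{n_1}$. Now (7) gives $e\in E(S)$, a contradiction.

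*Case 3.* Put $q=2n_2\delta$. Let $x,x'\in D$ be congruent modulo $q$, and choose $z,z'\in Z$ with these first-stage parts. The midpoint $\bar x=(x+x')/2$ lies in $X$.

Apply Lemma 5 to every scenario, including $\omega$. This yields $\bar z,\bar z'\in S$, both with first-stage part $\bar x$, such that $\bar z+\bar z'=z+z'$. The values $f(\bar z)$ and $f(\bar z')$ are nonnegative and sum to zero, so both points lie in $Z$. Hence $\bar x\in D$, and every response satisfies $\varphi(x)+\varphi(x')=2\varphi(\bar x)$. Affine functions satisfy the same identity. Lemma 3 gives $\dim V\le q^{n_1}=\kappa$. Thus $\rho<\kappa$, a contradiction. □

Theorem 2 shows how far these bounds can be trusted to be the best ones. Call an SMIP together with an inequality (F) a *$K$-obstruction* if:

- the recourse is relatively complete and $P$ is full-dimensional;
- there are exactly $K$ scenarios other than $\omega$;
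- (F) is facet-defining for $P_J$ for every proper subset $J$ of these scenarios, but not for $P$.

A $K$-obstruction rules out every $\kappa<K$.

**Theorem 2** *There is a $K$-obstruction in each of the following settings.*

1. *Any $n_1\ge1$ and $0\le l_1\le n_1$, one continuous recourse variable per scenario, and $K=\max\{1,g(n_1-l_1,l_1)\}$. The integer first-stage variables are binary.*
2. *Any $n_1=l_1\ge2$ and any prime $\delta$, one integer recourse variable per scenario, integer matrices $T^k$, the fixed recourse matrix $W=(\delta,-\delta)^\top$, and $K=\delta^{n_1}-n_1-1$.*
3. *$X=[0,1]$, one continuous and two binary recourse variables per scenario, and any $K\ge1$. The matrices $T$ and $W$ have entries in $\{0,\pm1\}$ and depend neither on the scenario nor on $K$.*

So the values of $\kappa$ in Cases 1 and 2 of Theorem 1 are the least possible, and the exponent of $\delta$ in Case 3 cannot be lowered for $n_1\ge2$. Case 3 also has no counterpart for a continuous first stage.

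## 3 Implications of Theorem 1

Following [12], we call $P$ *single-scenario facet preserving* (SSF-preserving) if, for every $k\in\Omega$, each facet-defining inequality of $P^k$ is facet-defining for $P$. We first identify a setting in which the criterion of [12] is correct.

**Corollary 1** *Suppose that for each $k\ne\omega$ there is an affine map $\pi_k$ with $\pi_k(x)\in Y(x,k)$ for all $x\in D$. Then the conclusion of Theorem 1 holds with $\kappa=1$, for any $l_1$ and $l_2$. If the maps $\pi_k$ are constant and $P$ is full-dimensional, then (K1) and (K2) are necessary and sufficient for (F) to be facet-defining for $P$.*

*Proof* Every response has the form $\lambda\pi_k(x)$. So $\rho=0$, and Lemmas 1 and 2 give the first claim. If the maps are constant, so is every response. Then $\Lambda(Z)$ consists of the tuples for which $\sum_k\lambda^ky^k$ is constant on $Z$. Hence (K2) is equivalent to $\Lambda(Z)=\{0\}$, and Proposition 1 applies. □

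### 3.1 Complete Recourse

Corollary 5 of [12] obtains SSF preservation from complete recourse under two further assumptions: $P$ is full-dimensional, and each system $T^kx<h^k$ is solvable. For continuous recourse, neither is needed.

**Corollary 2** *If the recourse is complete and continuous, then $P$ is SSF-preserving.*

*Proof* Let (F) be facet-defining for $P^\omega=P_\varnothing$. Let $\lambda$ be rigid for $k$ on $Z$, and fix $x^0\in D$. Given $x\in\mathbb R^{n_1}$ and $y,\tilde y\in Y(x,k)$, choose $y'\in Y(2x^0-x,k)$. Both $(y+y')/2$ and $(\tilde y+y')/2$ lie in $Y(x^0,k)$, so $\lambda y=\lambda\tilde y$.

The response is therefore defined on all of $\mathbb R^{n_1}$. It respects convex combinations, so it is affine. Hence $\Lambda(Z)=\Lambda(S)$, and Proposition 1 applies. □

**Example 2** Corollary 2 fails for integer recourse. Let $X=\{0,1\}$ and $y^1,y^2\in\mathbb Z^2_+$, with

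$$0\le2(y^1_1-y^1_2)-x\le2,\qquad1\le2(y^2_1-y^2_2)-x\le3 .$$

The recourse is complete, because every closed interval of length one contains an integer. The set $Y(0,1)$ is two-dimensional, so $x\ge0$ is a facet of $P^1$. In scenario 2, the difference $y_1^2-y_2^2$ equals $1$ at $x=0$, but takes the values $1$ and $2$ at $x=1$. Thus $\Lambda(Z)\ne\Lambda(S)$, and the facet is not preserved.

### 3.2 Relatively Complete Recourse

Under relatively complete recourse, each $P_J$ is the hull of a smaller extensive form. Applying Theorem 1 to every scenario and every single-scenario facet gives the following test.

**Corollary 3** *Suppose that the recourse is relatively complete and that one of the cases of Theorem 1 holds. Then $P$ is SSF-preserving if and only if the hull of every extensive form built from at most $\kappa+1$ of the scenarios is SSF-preserving.*

For instance, with relatively complete continuous recourse, pairs of scenarios suffice if the first stage is continuous or consists of two integer variables. Groups of five suffice if it consists of three integer variables. The ranges of these variables and the size of the second stage do not matter.

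### 3.3 Multi-Stage Programs with Binary States

The argument of Lemma 2 extends to scenario trees. We use the binary-state setting of Zou et al. [17].

Consider a finite rooted tree with its root at stage $1$ and all leaves at stage $L$. Each node $u$ has a mixed-integer decision vector $z_u$. If $u$ is not a leaf, then $n$ coordinates of $z_u$ form its *state* $x_u\in\{0,1\}^n$. The linear constraints at $u$ involve only $z_u$ and the state of the parent of $u$, if there is one. Let $S$ be the feasible set and $P$ its convex hull.

A scenario is a path from the root to a leaf. Let $f\ge0$ be a valid inequality for $P$ in the variables on the path $\omega$. Let $P_J$ be the projection of $P$ onto the variables on the paths in $\{\omega\}\cup J$.

**Theorem 3** *Let $n\ge2$ and $L\ge3$, and put*

$$\nu=2^n-n-1,\qquad\kappa=\nu^{L-1}+\nu^{L-2}.$$

*Then $f\ge0$ is facet-defining for $P$ if and only if it is facet-defining for $P_J$ for every set $J$ of at most $\kappa$ other scenarios. For each such $n$ and $L$, no smaller number works, even if all variables are binary, $P$ is full-dimensional, and every node is feasible for every state of its parent.*

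## 4 Conclusion

A facet of the single-scenario projection is lost exactly when, on its face, the responses of the other scenarios satisfy a new linear relation with the first stage and the chosen scenario. We determined how many scenarios such a relation can require for continuous recourse, for a binary first stage, and for multi-stage programs with $n\ge2$ binary state variables.

Two questions remain open. For an integer first stage with integer recourse, our bounds have the same exponent in $\delta$, but we do not know the exact value. We also do not know how Theorem 3 extends to general integer states.

## 5 Appendix

The first two parts of Theorem 2 use a common construction.

**Lemma 6** *Let $K\ge1$, and suppose that $Y(x,k)=\{\varphi_k(x)\}$ for $x\in X$ and $k=1,\dots,K$. Let scenario $\omega$ have one variable, continuous or integer, with constraints $0\le y^\omega\le1$ and $y^\omega\ge1-\mathbf 1x$. Suppose that:*

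1. *the functions $1,x_1,\dots,x_{n_1},\varphi_1,\dots,\varphi_K$ are linearly independent on $X$;*
2. *the functions in their span that vanish on $\{x\in X\mid\mathbf 1x\ge1\}$ are exactly the multiples of one function $\psi$, and $\psi$ has a nonzero coefficient on every $\varphi_k$.*

*Then the inequality $y^\omega\ge0$ gives a $K$-obstruction.*

*Proof* The value $y^\omega=1$ is always feasible, so the recourse is relatively complete. We have $D=\{x\in X\mid\mathbf 1x\ge1\}$, which is nonempty by Condition 2.

By setting $y^\omega=1$ and using Condition 1, we see that a member of $E(S)$ has zero coefficients on $x$ and on $y^1,\dots,y^K$. Since $y^\omega$ takes both values $0$ and $1$, we get $E(S)=\{0\}$.

By Condition 2, $E(Z)$ is spanned by $y^\omega$ and the affine function obtained from $\psi$ by writing $y^k$ for $\varphi_k$. So every extra equation has support $\{1,\dots,K\}$, and Lemma 1 applies. □

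*Proof of Theorem 2*

*Part 1.* Put $c=n_1-l_1$ and $l=l_1$. Suppose first that $g(c,l)=0$. Take $X=[0,1]^c\times\{0,1\}^l$, with $0\le y^\omega\le1$ and $0\le y^1\le x_1$. Then $P$ is full-dimensional. The facet $x_1\ge0$ of $P^\omega$ forces $y^1=0$, so it gives a $1$-obstruction.

Now suppose that $g(c,l)\ge1$, and take

$$X=\{(w,v)\mid w\in\mathbb R^c_+,\ \mathbf 1w\le1,\ v\in\{0,1\}^l\}.$$

Write $\mu_I(v)=\prod_{i\in I}v_i$. The monomials $\mu_I(v)$ and $w_j\mu_I(v)$, for $I\subseteq\{1,\dots,l\}$ and $1\le j\le c$, form a basis of the functions on $X$ that are affine on each slice. Exactly $g(c,l)$ of them have degree at least two.

For each such monomial $\prod_{i\in M}x_i$, create a scenario with the standard linearization

$$0\le y\le x_i\quad(i\in M),\qquad y\ge\sum_{i\in M}x_i-|M|+1 .$$

All factors lie in $[0,1]$, and at most one is not binary. So the only feasible $y$ is the value of the monomial.

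A function in the span vanishes on $\{x\in X\mid\mathbf 1x\ge1\}$ exactly when it vanishes on every slice $v\ne0$ and on the part $\mathbf 1w=1$ of the slice $v=0$. These functions are the multiples of

$$\psi=(1-\mathbf 1w)\prod_{i=1}^l(1-v_i).$$

Every basis monomial has coefficient $\pm1$ in $\psi$, so Lemma 6 applies.

*Part 2.* Write $n=n_1$ and $p=\delta$, and take $X=\{0,\dots,p-1\}^n$. Let $N$ be the set of the $(p^n-1)/(p-1)$ vectors in $X$ whose first nonzero entry is $1$. For $a\in N$, put

$$\varphi_{a,j}(x)=\lfloor(ax+j)/p\rfloor .$$

Create a scenario for each pair $(a,j)$ with $0\le j\le p-2$, except the $n$ pairs in which $a$ is a unit vector and $j=0$. For the excluded pairs, $\varphi_{a,j}=0$ on $X$. This gives $K=p^n-n-1$ scenarios. The constraints

$$ax+j-p+1\le py\le ax+j,\qquad y\in\mathbb Z_+,$$

force $y=\varphi_{a,j}(x)$. Scenario $\omega$ of Lemma 6 has the same recourse matrix once its two rows are multiplied by $p$.

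Hermite's identity states that $\sum_{j=0}^{p-1}\lfloor(t+j)/p\rfloor=t$ for integer $t$. So the span of $1$, the coordinates and the $K$ functions also contains $\varphi_{a,p-1}$. For $1\le j\le p-1$, the difference $\varphi_{a,j}-\varphi_{a,j-1}$ is the indicator of $ax\equiv-j\pmod p$. The span therefore contains every function of $ax\bmod p$.

In particular, it contains the real and imaginary parts of all characters of $(\mathbb Z/p\mathbb Z)^n$. So it is the space of all functions on $X$. Since $1+n+K=p^n$, Condition 1 of Lemma 6 holds.

The functions that vanish on $X\setminus\{0\}$ are the multiples of the indicator $\psi$ of the origin. Let $\chi(t)$ be the indicator of $p\mid t$. Counting the vectors $a\in N$ with $p\mid ax$ gives

$$\sum_{a\in N}\chi(ax)=\frac{p^{n-1}-1}{p-1}+p^{n-1}\psi(x),\qquad x\in X.$$

By Hermite's identity,

$$\chi(t)=1+\Big\lfloor\frac tp\Big\rfloor-\Big\lfloor\frac{t+p-1}p\Big\rfloor=1-t+2\Big\lfloor\frac tp\Big\rfloor+\sum_{j=1}^{p-2}\Big\lfloor\frac{t+j}p\Big\rfloor .$$

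So each of the $K$ functions has a positive coefficient in $\psi$, and Lemma 6 applies.

*Part 3.* Put $\varepsilon=1/(K+1)$. Each scenario has variables $y\in[0,1]$ and $u_1,u_2\in\{0,1\}$. Scenario $\omega$ has the single further constraint $y\ge x-K\varepsilon$. For $k=1,\dots,K$, put $a_k=(k-1)\varepsilon$ and impose

$$y\le\varepsilon,\qquad y\le u_1,\qquad y\ge\varepsilon-1+u_2,\qquad x-a_k-u_2\le y\le x-a_k+1-u_1 .$$

All variables lie in $[0,1]$, so any row can be made redundant by changing its right-hand side. Hence all scenarios can share one pair of matrices $T,W$ with entries in $\{0,\pm1\}$, independent of $K$.

In scenario $k$, the choice $u=(0,1)$ is infeasible. The other choices give:

- $u=(0,0)$: $y=0$ and $x\le a_k$;
- $u=(1,0)$: $y=x-a_k$ and $a_k\le x\le a_k+\varepsilon$;
- $u=(1,1)$: $y=\varepsilon$ and $x\ge a_k+\varepsilon$.

So the recourse is relatively complete, and $y^k=\varphi_k(x):=\min\{\max\{x-a_k,0\},\varepsilon\}$.

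Consider the inequality $y^\omega\ge0$, for which $D=[0,K\varepsilon]$. At $x=a_k\in D$, the variable $u_1^k$ can change while all others stay fixed. The same holds for $u^k_2$ at $x=a_k+\varepsilon\in D$, and for $u^\omega_1$ and $u^\omega_2$ everywhere. So no member of $E(Z)$ involves a binary variable.

The function $\gamma_0+\gamma x+\sum_k\lambda_k\varphi_k(x)$ has slope $\gamma+\lambda_k$ on $[a_k,a_k+\varepsilon]$. It vanishes on $D$ exactly when $\gamma_0=0$ and $\lambda_k=-\gamma$ for all $k$. Hence $E(Z)$ is spanned by $y^\omega$ and $x-\sum_{k=1}^Ky^k$.

These two functions take the values $(1,0)$ at a feasible point with $x=0$, and $(1,\varepsilon)$ at one with $x=1$. So $E(S)=\{0\}$. Every extra equation has support $\{1,\dots,K\}$, and Lemma 1 applies. □

*Proof of Theorem 3*

Define $Z$, $E(\cdot)$ and extra equations as in Section 2. We may again assume $\varnothing\ne Z\ne S$. The proof of Lemma 1 shows that $f\ge0$ is facet-defining for $P_J$ if and only if no extra equation uses only variables of $P_J$. This gives necessity.

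For an affine function $e$ and a non-root node $u$, let $e_u$ be the linear part of $e$ in the variables of the subtree rooted at $u$. Suppose that $z,z'\in Z$ have the same state at the parent of $u$. Exchanging their parts on this subtree gives two points of $S$ with sum $z+z'$. Both lie in $Z$, since $f\ge0$ on $S$. Consequently, if $e\in E(Z)$, then on $Z$ the form $e_u$ is a function of the state of the parent. We call this function the response of $u$. The same exchange works with $S$ in place of $Z$.

*Sufficiency.* Suppose that an extra equation exists. Let $U(e)$ be the smallest subtree that contains the path $\omega$ and every node at which $e$ has a nonzero coefficient. Choose an extra equation $e$ for which $U(e)$ has the fewest nodes. The *side children* of a node are its children that lie in $U(e)$ but not on $\omega$.

We first show that each non-leaf node $t\in U(e)$ has at most $\nu$ side children. Let these be $u_1,\dots,u_s$, and let $D_t$ be the set of values of $x_t$ on $Z$. If their responses on $D_t$ are independent modulo affine functions, then $s\le\nu$ by (4).

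Otherwise, each nontrivial relation gives an equation

$$e'=\sum_i\theta_ie_{u_i}-a(x_t)\in E(Z),$$

with $a$ affine. Scale it so that some $\theta_j=1$. Then $U(e-e')$ is a proper subtree of $U(e)$, so $e-e'$ is not extra. Hence $e'$ is extra, and $U(e')=U(e)$ by minimality. In particular, all $\theta_i$ are nonzero. As in Lemma 2, this gives $s\le\nu(D_t)+1$.

In this dependent case we also have $D_t\ne\{0,1\}^n$. Suppose otherwise. Given $z\in S$, choose $z'\in Z$ with the same state at $t$, and copy the subtrees at $u_1,\dots,u_s$ from $z$ into $z'$. The result lies in $Z$, and $e'$ has the same value there as at $z$. So $e'\in E(S)$, a contradiction. Now (4) gives $s\le\nu$.

Let $t_1,\dots,t_L$ be the nodes of $\omega$, and let $s_r$ be the number of side children of $t_r$. By the bound just proved, the number of leaves of $U(e)$ off $\omega$ is at most

$$\sum_{r=1}^{L-1}s_r\,\nu^{L-1-r}.\tag{8}$$

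Extend each of these leaves to a scenario, and let $J$ be the resulting set. Then $e$ uses only variables of $P_J$. It remains to show that (8) is at most $\kappa$.

If at most one $s_r$ is positive, then (8) is at most $\nu^{L-1}$. Otherwise, let $i<j$ be the first and last stages with $s_r>0$. At each $t_r$, the responses of the side children are then independent modulo affine functions. Indeed, in the dependent case, the equality $U(e')=U(e)$ would leave no side children at any other node of $\omega$.

Suppose that $s_r=\nu$ for some $i<r<j$. By (4), the responses of the side children $u_1,\dots,u_\nu$ of $t_r$ and the affine functions span all functions on $D_{t_r}$. This includes the response of $t_{r+1}$. So there is an equation

$$e''=e_{t_{r+1}}-\sum_{m=1}^{\nu}\theta_me_{u_m}-a(x_{t_r})\in E(Z).$$

Both $U(e'')$ and $U(e-e'')$ lie in $U(e)$. The first omits the side children of $t_i$, and the second omits those of $t_j$. By minimality neither equation is extra, yet their sum $e$ is. This contradiction shows that $s_r\le\nu-1$ for $i<r<j$. Hence (8) is at most

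$$\nu^{L-i}+(\nu-1)\sum_{r=i+1}^{j-1}\nu^{L-1-r}+\nu^{L-j}=\nu^{L-i}+\nu^{L-i-1}\le\kappa .$$

*Sharpness.* Let $\psi(x)=\prod_{i=1}^n(1-x_i)$. Its expansion contains each of the $\nu$ monomials $\mu_I(x)=\prod_{i\in I}x_i$ with $|I|\ge2$.

Start with the path $t_1,\dots,t_L$, whose states are unrestricted. The leaf $t_L$ has one free binary variable. The node $t_2$ has one further binary variable $\xi$, with

$$\xi\ge|\psi(x_{t_1})-\psi(x_{t_2})|.$$

Let $f=\xi$. Give $\nu$ children off the path to $t_1$, to $t_2$, and to every node off the path at a stage less than $L$. Label the children of each such node by the sets $I$ with $|I|\ge2$. A node $u$ with label $I$ and parent $t$ is constrained as follows:

- if $u$ is a leaf, it has a single binary variable $z_u=\mu_I(x_t)$;
- otherwise $z_u=x_u$, subject to $\psi(x_u)=\mu_I(x_t)$.

These are conditions on binary vectors, so they can be written as linear inequalities. Every node is feasible for every state of its parent. There are exactly $\nu^{L-1}+\nu^{L-2}$ leaves off the path.

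Let $u$ be a node off the path, with label $I$ and parent $t$. Consider the linear forms on the subtree at $u$ whose value is determined by $x_t$, as $x_t$ ranges over $\{0,1\}^n$. We claim that they are the multiples of one form $\ell_u$. We also claim that $\ell_u$ has value $\mu_I(x_t)$ plus a constant, and has a nonzero coefficient at every leaf of the subtree.

This is clear for a leaf. For any other $u$, the state $x_u$ takes every value, and the child subtrees are completed independently. By induction, such a form must be

$$\gamma x_u+\sum_{u'}\theta_{u'}\ell_{u'},$$

where $u'$ runs over the children of $u$. Its value is a multilinear polynomial in $x_u$. When $\mu_I(x_t)=0$, every nonzero $x_u$ is feasible, so this polynomial is constant on the nonzero binary vectors. It is therefore a multiple of $\psi$ plus a constant. This determines the form up to scaling and, unless the form is zero, makes every $\theta_{u'}$ nonzero. Conversely, the form so obtained has value $\psi(x_u)=\mu_I(x_t)$ up to a constant. The claim follows.

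On both $S$ and $Z$, each of the states $x_{t_1}$ and $x_{t_2}$ takes every value, and the variables at $t_3,\dots,t_L$ are free. So a member of $E(S)$ or $E(Z)$ is a combination of $1$, $\xi$, the coordinates of these two states, and the forms $\ell_u$ for the children of $t_1$ and $t_2$ off the path. Its value is

$$q_1(x_{t_1})+q_2(x_{t_2})+\sigma\xi+\gamma_0,$$

where $q_1$ and $q_2$ are multilinear with no constant term. The tuple $(q_1,q_2,\sigma,\gamma_0)$ determines the affine function.

On $S$, all pairs of states occur with $\xi=1$, and $\xi=0$ also occurs. Hence $E(S)=\{0\}$.

On $Z$, the pairs that occur are $(0,0)$ and all pairs of nonzero states. So the expression vanishes on $Z$ exactly when $\gamma_0=0$ and $q_1=-q_2=\theta(\psi-1)$ for some $\theta$. Extra equations thus exist, and each has $\theta\ne0$. By the claim, each involves every leaf off the path. Therefore $\xi\ge0$ is facet-defining for $P_J$ whenever $|J|<\kappa$, but not for $P$. □
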